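# The Attention Pattern Determines How Far a Graph Transformer Can Be Compressed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for reducing the width of a trained Graph Transformer are the same for every attention pattern. Beyond the queries and keys, they assume that the embeddings are nearly low-rank or clustered. We ask which patterns make every norm-bounded network compressible with no such assumption. At fixed accuracy, the worst-case width is determined by a packing number of the neighborhoods if every node must be accurate, and by a robust threshold rank if the error is measured in mean square. In the first case, the width is constant for full attention, $\tilde\Theta(\log n)$ for a causal mask, and $\tilde\Theta(n/\Delta)$ for every $\Delta$-regular pattern. In the second, expanders of constant degree already allow constant width. The lower bounds hold even for a single output logit, and a polynomial lower bound survives when the narrow network may apply arbitrary linear sketches to its input.

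## 1 Introduction

In transductive node prediction, a network is trained and evaluated on one fixed graph. The cost of a Graph Transformer for this task is set by its attention pattern and its hidden dimension $D$. With $n$ nodes and $m$ attention edges, a layer takes $O(nD^2+mD)$ operations. Much effort has gone into choosing the pattern, for instance by adding expander edges (Shirzad et al., 2023).

Shirzad et al. (2024) studied how far $D$ can be reduced after training. Assuming bounded embeddings and operator norms, they use the Johnson–Lindenstrauss (JL) lemma to bring the queries and keys down to dimension $O(\varepsilon^{-2}\log n)$. To narrow the rest of the network, they assume that its embeddings are low-rank or clustered. None of their bounds depends on the attention pattern. Yet every embedding in their model is computed from an average over a neighborhood, so the pattern itself might force the structure they assume. Which patterns do so, and what width do they allow?

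We answer this through the *averaging rank* $r$ of a pattern: the dimension needed to approximate the plain neighborhood averages of arbitrary unit vectors. Every network on the pattern compresses, activation layers included, to width $\tilde O(r/\varepsilon^4)$. This bound has no further dependence on $n$, $D$ or the input dimension. Conversely, on every pattern some network needs width proportional to $r$. We also identify $r$ with a combinatorial quantity for worst-node error and with a spectral quantity for mean-square error. The upper and lower bounds match up to logarithms of $r$, powers of $\varepsilon$, and explicit changes of the accuracy parameter.

## 2 Notation & Assumptions

**Graphs.** An attention pattern gives each node $i\in[n]$ a nonempty neighborhood $\mathcal N(i)$, and $m=\sum_i|\mathcal N(i)|$. Let $P_{ij}=1/|\mathcal N(i)|$ for $j\in\mathcal N(i)$ and $P_{ij}=0$ otherwise. A *family* $u=(u_i)$ assigns a vector to each node, and $(Pu)_i=\sum_jP_{ij}u_j$. All other matrices act on a family node by node.

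**Error Measures.** We write $|\cdot|$ for the Euclidean norm and set
$$\|u\|_\infty=\max_i|u_i|,\qquad \|u\|_2=\Big(\sum_i\pi_i|u_i|^2\Big)^{1/2},\qquad \pi_i=|\mathcal N(i)|/m .$$
Throughout, $p\in\{2,\infty\}$. For $p=2$ the pattern is assumed undirected, so $\pi P=\pi$. In both cases $\|Pu\|_p\le\|u\|_p$.

**Transformer Formulation.** We use the model of Shirzad et al. (2024), followed by a linear readout. Define
$$\mathrm{Att}(q,k,v)_i=\frac{\sum_jP_{ij}e^{\langle q_i,k_j\rangle}v_j}{\sum_jP_{ij}e^{\langle q_i,k_j\rangle}}.$$
Starting from the features $h^{(0)}=x$, layer $\ell=0,\dots,L-1$ computes
$$z^{(\ell)}=\mathrm{Att}\big(W_Q^{(\ell)}h^{(\ell)},W_K^{(\ell)}h^{(\ell)},W_V^{(\ell)}h^{(\ell)}\big),\qquad h^{(\ell+1)}=W_2^{(\ell)}\sigma\big(W_1^{(\ell)}z^{(\ell)}\big).$$
We call $z^{(\ell)}$ the *pooled embeddings*. The predictions are $y_i=W_Oh_i^{(L)}\in\mathbb R^{d_{\rm out}}$. A network has width $d$ if all its hidden vectors have dimension at most $d$. Hats mark the narrow network, which uses the same pattern and features.

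**Assumptions.** Layer inputs of the original network have norm at most $\sqrt\alpha$, and its matrices have operator norm at most $\beta$, where $\alpha,\beta\ge1$. The entrywise activation $\sigma$ is 1-Lipschitz with $\sigma(0)=0$. We treat $\alpha,\beta,L$ as constants, and unless stated otherwise $O(\cdot)$ depends only on them. The input dimension and $D$ are unrestricted.

## 3 Reducing the Width Using Neighborhood Moments

The following quantity depends only on the pattern.

**Definition 3.1.** The *averaging rank* $r_p(\delta)$ is the least integer $r\ge1$ such that, for every family $u$ in the unit ball of any Euclidean space, some orthogonal projection $\Pi$ of rank at most $r$ satisfies $\|(I-\Pi)Pu\|_p\le\delta$.

Softmax attention sees a neighborhood only through its moment tensors, and these are plain averages. Applying the definition to them gives our first result, proved in Appendix C.1.

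**Theorem 3.2.** *Let $\|h\|_\infty\le\sqrt\alpha$ and $\varepsilon\in(0,1/2)$. There is an orthogonal projection $\Pi$ of rank at most $r_p(\varepsilon)/\varepsilon^2$ such that, for all $W_Q,W_K,W_V$ of operator norm at most $\beta$,*
$$\big\|\mathrm{Att}(W_Qh,W_Kh,W_Vh)-\mathrm{Att}(W_Qh,W_K\Pi h,W_V\Pi h)\big\|_p=O(\varepsilon).$$

One projection therefore narrows the queries, keys and values of all heads at once. The theorem does not depend on how $h$ was produced, so it also applies inside residual architectures. Sampling neurons extends it to the whole network (Appendix C.2).

**Theorem 3.3.** *Let $\varepsilon\in(0,1/2)$ and $k=r_p(\varepsilon)/\varepsilon^2+d_{\rm out}$. For every network there are matrices $U_\ell$ and a network of the same depth and of width $O(k\varepsilon^{-2}\log^3(k/\varepsilon))$ such that*
$$\|y-\hat y\|_p=O(\varepsilon),\qquad \|z^{(\ell)}-U_\ell\hat z^{(\ell)}\|_p=O(\varepsilon)\quad\text{for all }\ell .$$
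*For ReLU, all matrices of the narrow network have operator norm at most $2\beta^3$.*

## 4 Exploring the Averaging Rank

### 4.1 Error at Every Node

Let the *packing number* $\kappa(\delta)$ be the largest number of nodes $i$ that can be given pairwise disjoint sets $S_i\subseteq\mathcal N(i)$ with $|S_i|\ge\delta|\mathcal N(i)|$.

**Theorem 4.1.** *For every pattern and $\delta\in(0,1/2]$,*
$$\delta^2\kappa(2\delta)\le r_\infty(\delta)\le4\delta^{-2}\kappa(\delta/2).$$

The proof is in Appendix C.3.

### 4.2 Mean-square Error

The threshold rank $\mathrm{rank}_\delta(P)$ counts the eigenvalues of modulus greater than $\delta$. A few nodes can create many such eigenvalues while barely affecting the mean-square error. We therefore use the *robust threshold rank*
$$\tau(\delta)=\min\{\mathrm{rank}_\delta(P_S):\ \pi(S)\ge1-\delta^2\},$$
where $P_S$ is the principal submatrix on $S$.

**Theorem 4.2.** *For every undirected pattern and $\delta\in(0,1/2)$,*
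$$\tfrac12\tau(\sqrt{2\delta})\le r_2(\delta)\le\max\{1,\tau(\delta/3)\}.$$
*Also $r_2(\delta)\le\mathrm{rank}_\delta(P)$. If the pattern is vertex-transitive, then $r_2(\delta)\ge\frac12\mathrm{rank}_{\sqrt2\,\delta}(P)$.*

The proof is in Appendix C.4.

### 4.3 Common Attention Patterns

**Corollary 4.3.** *Fix $\delta\le1/4$. With constants depending only on $\delta$, the averaging ranks are as follows. The last three rows concern undirected patterns.*

| Pattern | $r_\infty(\delta)$ | $r_2(\delta)$ |
|---|---|---|
| Full attention | $1$ | $1$ |
| Causal, $\mathcal N(i)=\{1,\dots,i\}$ | $\Theta(\log n)$ | not applicable |
| Cyclic window of size $\Delta$ | $\Theta(n/\Delta)$ | $\Theta(n/\Delta)$ |
| $\Delta$-regular, $\Delta\le1/(2\delta^2)$ | $\Theta(n)$ | $\Theta(n)$ |
| $\Delta$-regular, $\mathrm{rank}_\delta(P)=1$ | $\Theta(n/\Delta)$ | $1$ |

*In fact $r_\infty(\delta)=\Theta(n/\Delta)$ for every undirected $\Delta$-regular pattern.*

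The proof is in Appendix C.5. If every node must be accurate, then $m\,r_\infty=\Theta(n^2)$ on every regular pattern. In the worst case, whatever is saved on edges is paid back in width.

In mean square there is instead a transition at degree $\Theta(\delta^{-2})$. Below it, every regular pattern has averaging rank linear in $n$. At any fixed degree $\Delta\ge5/\delta^2$, a random regular graph has averaging rank one with high probability, since its nontrivial eigenvalues have modulus at most $(2\sqrt{\Delta-1}+o(1))/\Delta$ (Friedman, 2008).

## 5 Ruling Out Narrower Networks

All hard instances in this section are ReLU networks with $\alpha=\beta=1$.

### 5.1 Preserving Embeddings

The guarantee on pooled embeddings in Theorem 3.3 requires width $r_p(\varepsilon)$, whatever weights the narrow network uses. To see this, take $W_Q=0$ and $W_V=I$, so that $z^{(0)}=Px$. If $\|Px-U\hat z\|_p\le\varepsilon$, then the projection onto the range of $U$ satisfies Definition 3.1 for $x$. For the worst $x$, this forces $d\ge r_p(\varepsilon)$.

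Shirzad et al. (2024) recover the entire final embedding at every node. The packing number governs this notion as well, now up to a power.

**Theorem 5.1.** *Let $\varepsilon\in(0,1/2)$. Let $d^*$ be the least width such that every ReLU network on the pattern has a network of width $d^*$ and a matrix $U$ with $\|h^{(L)}-U\hat h^{(L)}\|_\infty\le\varepsilon$. For a constant $c>0$,*
$$\varepsilon^2\kappa(2\varepsilon)\le d^*\le(2\kappa(c\varepsilon))^{O(1/\varepsilon^2)}.$$
*As $\varepsilon\to0$, the exponent in any such upper bound must be $\Omega(\varepsilon^{-2/3})$.*

The proof is in Appendix C.6.

### 5.2 Preserving One Logit

A narrow network might match the predictions without representing the embeddings. If it is itself norm-bounded, this does not remove the linear dependence on the averaging rank (Appendix C.7).

**Theorem 5.2.** *There is an absolute $c>0$ with the following property. For every pattern and $\delta\in(0,1)$, there are features and a one-layer network with $d_{\rm out}=1$ such that any one-layer network with operator norms at most $K$ and $\|y-\hat y\|_p\le c\delta^3$ has width $\Omega_K(\delta^6r_p(\delta))$. This holds even if its feed-forward part and readout have biases.*

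### 5.3 Allowing Random Projections

JL matrices have large operator norm, so Theorem 5.2 does not exclude them. The next theorem puts no bound on the matrices that read the input, and lets all other weights grow polynomially.

**Theorem 5.3.** *There is an absolute $c>0$ with the following property. Fix $\delta\in(0,1)$ and $K,L\ge1$. On every undirected pattern with $r=r_2(\delta)$ large enough in terms of $\delta,K,L$, there are features and a two-layer network with $d_{\rm out}=1$ such that $\|y-\hat y\|_2\ge c\delta^{192}$ for every ReLU network satisfying these conditions:*

1. *Its depth is at most $L$ and its width is at most $r^{1/4}$.*
2. *Its queries, keys and values on these features have norm at most $K$.*
3. *Its matrices, other than $\hat W_Q^{(0)},\hat W_K^{(0)},\hat W_V^{(0)}$, have operator norm at most $r^{1/(100L)}$.*

The proof is in Appendix C.8. The prediction is a fourth-order correlation between four blocks of features. For any fixed linear sketch, a reflection nearly reverses this correlation while leaving the sketch almost unchanged across the whole graph.

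## 6 Conclusion, Limitations & Future Work

For norm-bounded Graph Transformers of constant depth, the attention pattern decides worst-case compressibility. A family of patterns allows width independent of $n$ at every accuracy exactly when its packing numbers (for worst-node error) or its robust threshold ranks (for mean-square error) are bounded at every $\delta$.

Unlike Shirzad et al. (2024), we do not preserve individual attention scores, and our constants are at least exponential in $\alpha\beta^2$. Theorem 3.3 relies on the absence of skip connections in their model. The lower bounds use high-dimensional features, so a particular dataset may compress much further. We have not optimized the powers of $\varepsilon$ and $\delta$, and we ran no experiments. It remains open whether the exponent $1/4$ in Theorem 5.3 can be raised to one, and what width a single logit needs when the narrow network is entirely unrestricted.

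## A Notation Table

| Notation | Definition |
|---|---|
| $P$, $\pi$ | Averaging matrix and degree distribution |
| $D$, $d$ | Original and compressed width |
| $h^{(\ell)}$, $z^{(\ell)}$, $y$ | Layer inputs, pooled embeddings, predictions |
| $r_p$, $\kappa$, $\tau$ | Averaging rank, packing number, robust threshold rank |
| $\bar u$ | The averaged family $Pu$ |
| $\circ$ | Entrywise product |

## B Related Work

**Width Compression.** The closest work is Shirzad et al. (2024), whose model and norm assumptions we adopt. Wang et al. (2026) compress multilayer perceptrons with analytic activations and small input dimension. Yu et al. (2025) use softmax saturation on long sequences to reduce head dimensions. Salfati (2026) finds the best value projection for fixed attention weights. Sui et al. (2026) bound the approximation rank of one attention matrix through its query–key geometry, for rows with a common support. To our knowledge, no earlier result determines the required width as a function of the pattern.

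**Rank Collapse.** Oono and Suzuki (2020), Dong et al. (2021) and Wu et al. (2024) study the loss of rank as depth grows. Our results concern fixed depth and include a converse for each pattern.

**Techniques.** Threshold rank comes from work on Unique Games (Arora et al., 2010). Barak et al. (2011) relate it to correlations of vector families, in the spirit of Theorem 4.2. The diagonal domination in our proof of that theorem is a Pietsch-type factorization. Theorem 3.2 combines a polynomial expansion of bounded attention (compare Alman and Song, 2023) with tensor unfoldings (De Lathauwer et al., 2000). Lemma C.2 adapts the chaining argument of Rudelson and Vershynin (2008). The instance in Theorem 5.3 is inspired by Forrelation (Aaronson, 2010) and its XOR version (Girish et al., 2021).

## C Proofs

We use symmetrization, Dudley's entropy bound, and the following standard facts (Tropp, 2012; Ledoux and Talagrand, 1991). Here $g$ is a standard Gaussian vector.

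- **Matrix Chernoff.** If $X_a$ are independent $k\times k$ matrices with $0\preceq X_a\preceq\rho I$ and $\sum\mathbb EX_a\preceq I$, then $\mathbb E\|\sum X_a\|_{\rm op}\le2+\rho\log k$ and $\Pr(\|\sum X_a\|_{\rm op}\ge2)\le k(e/4)^{1/\rho}$.
- **Sudakov and its dual.** A set $T$ has a Euclidean $\eta$-net of log-size $O((\mathbb E\sup_{t\in T}\langle g,t\rangle/\eta)^2)$. The Euclidean unit ball has an $\eta$-net in a seminorm $|\cdot|_*$ of log-size $O((\mathbb E|g|_*/\eta)^2)$.
- **Gaussian concentration.** If $F_1,\dots,F_N$ are $\lambda$-Lipschitz functions of $g$, then $\operatorname{Var}F_a\le\lambda^2$ and $\mathbb E\max_a(\mathbb EF_a-F_a)\le\lambda\sqrt{2\log N}$.

### C.1 Proof of Theorem 3.2

Divide $h$ by $\sqrt\alpha$. Then $|h_j|\le1$, and the logits are $\langle b_i,h_j\rangle$ with $|b_i|\le B:=\alpha\beta^2$. Let $r=r_p(\varepsilon)$ and
$$u_j=\bigoplus_{t\ge1}2^{-t/2}h_j^{\otimes t}.$$
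These vectors have norm at most one. Apply Definition 3.1 inside their span. We get at most $r$ orthonormal vectors $\phi_a$ such that the distances $\eta_i$ from $\bar u_i$ to $\operatorname{span}\{\phi_a\}$ satisfy $\|\eta\|_p\le\varepsilon$.

The order-$t$ component $\phi_{a,t}$ of $\phi_a$ is a symmetric tensor. Unfold it into a matrix $\Phi_{a,t}$ whose rows are indexed by the first mode. The matrix $\Sigma=\sum_{a,t}\Phi_{a,t}\Phi_{a,t}^\top$ has trace at most $r$. Let $\Pi$ project onto its eigenvectors with eigenvalue above $\varepsilon^2$, so that $\operatorname{rank}\Pi\le r/\varepsilon^2$.

Let $T=w_1\otimes\dots\otimes w_t$, where all $|w_s|\le1$ and some factor $w$ lies in $\ker\Pi$. By symmetry of the $\phi_{a,t}$,
$$\sum_a\langle T,\phi_{a,t}\rangle^2\le\sum_a|\Phi_{a,t}^\top w|^2\le w^\top\Sigma w\le\varepsilon^2 .$$
Since $|\bar u_i|\le1$, this gives $|\langle T,\bar u_i\rangle|\le e_i:=\varepsilon+\eta_i$. For arbitrary $w_s$ in the unit ball, $\bigotimes_sw_s-\bigotimes_s\Pi w_s$ telescopes into $t$ tensors of this kind. Hence
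$$\Big|\sum_jP_{ij}\Big(\prod_{s\le t}\langle w_s,h_j\rangle-\prod_{s\le t}\langle w_s,\Pi h_j\rangle\Big)\Big|\le t\,2^{t/2}e_i. \tag{1}$$

Put $N_i=\sum_jP_{ij}e^{\langle b_i,h_j\rangle}h_j$ and $Z_i=\sum_jP_{ij}e^{\langle b_i,h_j\rangle}$. Define $N_i',Z_i'$ in the same way with $\Pi h_j$ in place of $h_j$. Expand the exponentials, test $N_i-N_i'$ against a unit vector, and apply (1):
$$|N_i-N_i'|+|Z_i-Z_i'|\le2e_i\sum_{t\ge0}\frac{B^t}{t!}(t+1)2^{(t+1)/2}=O(e_i).$$
As $Z_i\ge e^{-B}$ and $|N_i'/Z_i'|\le1$, we obtain $|N_i/Z_i-N_i'/Z_i'|=O(e_i)$. Multiplying by $\sqrt\alpha\,W_V$ and using $\|e\|_p\le2\varepsilon$ finishes the proof. ∎

### C.2 Proof of Theorem 3.3

**Lemma C.1.** *If all vectors in the six families have norm at most $M$, then*
$$\|\mathrm{Att}(q,k,v)-\mathrm{Att}(q',k',v')\|_p\le C_M\big(\|q-q'\|_p+\|k-k'\|_p+\|v-v'\|_p\big).$$

*Proof.* The numerator and denominator at $i$ are averages of bounded Lipschitz functions of $(q_i,k_j,v_j)$, and the denominator is at least $e^{-M^2}$. So the error at $i$ is at most $C_M\big(|q_i-q_i'|+\sum_jP_{ij}(|k_j-k_j'|+|v_j-v_j'|)\big)$. Now use that $P$ is a contraction. ∎

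**Lemma C.2.** *Let $W\in\mathbb R^{D\times k}$ and $U\in\mathbb R^{k\times D}$ have operator norm at most one, and let $M>0$ and $\varepsilon\in(0,1/2)$. There is a diagonal $S\succeq0$ with $O(k\varepsilon^{-2}\log^3(k/\varepsilon))$ nonzero entries such that $\|S^{1/2}W\|_{\rm op},\|US^{1/2}\|_{\rm op}\le\sqrt2$ and*
$$|US\sigma(Wx)-U\sigma(Wx)|\le\varepsilon M\quad\text{for all }|x|\le M.$$

*Proof.* Replacing $\sigma$ by $\sigma(M\,\cdot)/M$, assume $M=1$. Let $w_t$ be the rows of $W$ and $u_t$ the columns of $U$. Draw $t_1,\dots,t_N$ independently with probabilities $\mu_t\propto|u_t|^2+|w_t|^2$, and set $S=\frac1N\sum_ae_{t_a}e_{t_a}^\top/\mu_{t_a}$.

The vectors $\tilde u_a=u_{t_a}/\sqrt{\mu_{t_a}}$ and $\tilde w_a=w_{t_a}/\sqrt{\mu_{t_a}}$ have norm at most $\sqrt{2k}$. Let $\Lambda$ be the larger of the operator norms of $\frac1N\sum\tilde u_a\tilde u_a^\top$ and $\frac1N\sum\tilde w_a\tilde w_a^\top$. For $N\ge Ck\log2k$, matrix Chernoff gives $\mathbb E\Lambda=O(1)$ and $\Pr(\Lambda>2)\le1/4$.

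Put $f_a(x)=\sigma(\langle w_{t_a},x\rangle)/\sqrt{\mu_{t_a}}$. Then $f_a(0)=0$ and $|f_a(x)-f_a(x')|\le|\langle\tilde w_a,x-x'\rangle|$. By symmetrization, with independent signs $\omega_a$, the expected uniform error is at most
$$\frac2N\,\mathbb E\sup_{|x|,|v|\le1}\sum_a\omega_a\langle\tilde u_a,v\rangle f_a(x).$$
Given the sample, this process is subgaussian for the metric $\sqrt{N\Lambda}\,(|x-x'|_*+|v-v'|_*)$, where $|x|_*=\max_a\max\{|\langle\tilde u_a,x\rangle|,|\langle\tilde w_a,x\rangle|\}$.

By volume, the unit ball has an $\eta$-net in $|\cdot|_*$ of log-size at most $k\log(1+3\sqrt k/\eta)$. By dual Sudakov, it has one of log-size $O(k\log(2N)/\eta^2)$. In Dudley's integral, use the first bound for $\eta\le1$ and the second for $1\le\eta\le\sqrt{2k}$. The expected error is then $O\big(\sqrt{k\log(2N)/N}\,\log2k\big)$, which is at most $\varepsilon/4$ for $N$ of the stated order. By Markov's inequality, all conclusions hold together with probability at least $1/2$. ∎

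*Proof of the theorem.* Let $E_\ell E_\ell^\top$ be the projection that Theorem 3.2 gives for $h^{(\ell)}$, where $E_\ell$ has orthonormal columns. Omitting layer superscripts on the weights, put
$$U_\ell=W_VE_\ell,\qquad R_\ell=\begin{pmatrix}E_\ell^\top W_K^\top W_Q\\E_\ell^\top\end{pmatrix}\quad(\ell<L),\qquad R_L=W_O .$$
Let $s^{(\ell)}=R_\ell h^{(\ell)}$. For a family of pairs $s=(q,v)$, write $\mathcal A(s)=\mathrm{Att}(q,v,v)$. Theorem 3.2 says that $\|z^{(\ell)}-U_\ell\mathcal A(s^{(\ell)})\|_p=O(\varepsilon)$.

The map $F_\ell(x)=R_{\ell+1}W_2\sigma(W_1U_\ell x)$ has input and output dimension at most $2k$, and its two matrices have norm $O(1)$. Define
$$\hat s^{(0)}=s^{(0)},\qquad\hat z^{(\ell)}=\mathcal A(\hat s^{(\ell)}),\qquad\hat s^{(\ell+1)}=\hat F_\ell(\hat z^{(\ell)}),\qquad\hat y=\hat s^{(L)},$$
where $\hat F_\ell$ comes from Lemma C.2, after rescaling, on a ball containing all $\hat z_i^{(\ell)}$. This is a network of the stated width. Its query, key and value matrices are blocks of $R_0$ in the first layer and coordinate selections afterwards.

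Since $|S^{1/2}\sigma(Wx)|\le|S^{1/2}Wx|$, we have $|\hat F_\ell(x)|=O(|x|)$. By induction, all narrow states and all the radii are $O(1)$. The two lemmas now give
$$\|z^{(\ell)}-U_\ell\hat z^{(\ell)}\|_p=O\big(\varepsilon+\|s^{(\ell)}-\hat s^{(\ell)}\|_p\big),$$
$$\|s^{(\ell+1)}-\hat s^{(\ell+1)}\|_p=O\big(\varepsilon+\|z^{(\ell)}-U_\ell\hat z^{(\ell)}\|_p\big).$$
The error bounds follow by induction. For ReLU, homogeneity lets us take $\hat W_1=S^{1/2}W_1U_\ell$ and $\hat W_2=R_{\ell+1}W_2S^{1/2}$. As $\|R_\ell\|_{\rm op}\le\sqrt2\beta^2$, all norms are at most $2\beta^3$. ∎

### C.3 Proof of Theorem 4.1

**Lemma C.3.** *Let $e_1,\dots,e_k$ be orthonormal, $|z_t|\le1$ and $|\langle z_t,e_t\rangle|\ge2\delta$. A subspace within distance $\delta$ of every $z_t$ has dimension at least $\delta^2k$.*

*Proof.* Its projection satisfies $\delta\le|\langle\Pi z_t,e_t\rangle|\le|\Pi e_t|$, and $\sum_t|\Pi e_t|^2\le\operatorname{tr}\Pi$. ∎

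For the lower bound, take a packing attaining $\kappa(2\delta)$. Set $u_j=e_i$ for $j\in S_i$ and $u_j=0$ elsewhere, and apply the lemma to the averages $\bar u_i$.

For the upper bound, let $\eta=\delta/2$ and scan the nodes by nondecreasing $|\mathcal N(i)|$. Select $i$ if at least an $\eta$ fraction of $\mathcal N(i)$ lies outside the neighborhoods selected earlier. These new parts are disjoint, so at most $\kappa(\eta)$ nodes are selected.

Put $w_j=\sum_{t\text{ selected}}P_{tj}$. Let $\mathcal N'(i)$ be the part of $\mathcal N(i)$ that is covered once $i$ has been scanned. Each of its nodes lies in a selected neighborhood no larger than $\mathcal N(i)$. Therefore
$$\sum_jw_j\le\kappa(\eta),\qquad P_{ij}\le w_j\ \text{ for }j\in\mathcal N'(i),\qquad\sum_{j\notin\mathcal N'(i)}P_{ij}\le\eta. \tag{2}$$

Given $u$ in the unit ball, let $\Pi$ project onto the eigenvectors of $\sum_jw_ju_ju_j^\top$ with eigenvalue above $\eta^2$. Its rank is at most $\kappa(\eta)/\eta^2$. For a unit vector $v\in\ker\Pi$, Cauchy–Schwarz and (2) give
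$$|\langle v,\bar u_i\rangle|\le\Big(\sum_jw_j\langle v,u_j\rangle^2\Big)^{1/2}+\eta\le\delta .\qquad∎$$

### C.4 Proof of Theorem 4.2

*Upper bounds.* Let $S$ attain $\tau(\eta)$, where $\eta=\delta/3$, and write
$$Pu=1_{S^c}Pu+1_SP(1_{S^c}u)+P_Su .$$
The first two terms each have norm at most $\eta$. The operator $P_S$ is self-adjoint in $L_2(S,\pi)$. The eigenfunctions with eigenvalue of modulus above $\eta$ contribute a family lying in the span of $\tau(\eta)$ vectors. The others contribute norm at most $\eta$. This proves the first upper bound. The same expansion with $S=[n]$ and threshold $\delta$ proves $r_2(\delta)\le\mathrm{rank}_\delta(P)$.

*Lower bounds.* Let $r=r_2(\delta)$ and let $A=\operatorname{diag}(\pi)^{1/2}P\operatorname{diag}(\pi)^{-1/2}$, a symmetric matrix. As $u$ ranges over families in the unit ball, the Gram matrix of $(\sqrt{\pi_j}u_j)$ ranges over $\mathcal G=\{\Gamma\succeq0:\Gamma_{jj}\le\pi_j\}$. The least squared error of a rank-$r$ projection is the sum of all but the top $r$ eigenvalues of $A\Gamma A$. With $\mathcal Q=\{Q:0\preceq Q\preceq I,\ \operatorname{tr}Q\le r\}$, this means
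$$\max_{\Gamma\in\mathcal G}\ \min_{Q\in\mathcal Q}\ \operatorname{tr}\big(A(I-Q)A\,\Gamma\big)\le\delta^2 .$$
By the minimax theorem, one $Q$ works for every $\Gamma$. The set $\mathcal G$ has an interior point, so semidefinite duality yields $\omega\ge0$ with
$$A(I-Q)A\preceq\operatorname{diag}(\omega),\qquad\sum_i\pi_i\omega_i\le\delta^2 .$$

For $\theta>0$, let $S=\{i:\omega_i\le\theta\}$. Let $V$ be spanned by the eigenvectors of $A_S$ with eigenvalue of modulus above $\sqrt{2\theta}$, extended by zero. Every nonzero $f\in V$ satisfies
$$|Af|^2>2\theta|f|^2\ge2(Af)^\top(I-Q)(Af).$$
So $A$ is injective on $V$, and $v^\top Qv\ge|v|^2/2$ on $AV$. Hence $\dim V\le2\operatorname{tr}Q\le2r$.

With $\theta=\delta$, Markov's inequality gives $\pi(S^c)\le\delta$, so $\tau(\sqrt{2\delta})\le2r$. For a vertex-transitive pattern, first average $(Q,\omega)$ over the automorphisms. Then $\omega$ is constant, and $\theta=\delta^2$ gives $S=[n]$. ∎

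### C.5 Proof of Corollary 4.3

*Full attention.* All averages coincide.

*Causal mask.* Giving node $2^t$ the set $(2^{t-1},2^t]$ shows $\kappa(1/2)\ge\lfloor\log_2n\rfloor$. In an $\eta$-packing, the nodes in $(2^{t-1},2^t]$ receive disjoint subsets of $[2^t]$ of size at least $\eta2^{t-1}$, so there are at most $2/\eta$ of them. Apply Theorem 4.1.

*Regular patterns.* Disjointness gives $\kappa(\eta)\le n/(\eta\Delta)$. The scan in C.3 with $\eta=1/2$ covers at least half of every neighborhood. By double counting it covers at least $n/2$ nodes, so $\kappa(1/2)\ge n/(2\Delta)$. Thus $r_\infty=\Theta(n/\Delta)$, and $r_2\le r_\infty$.

*Small degree.* For $u_j=e_j$ we have $\|Pu\|_2^2=1/\Delta$ and $\|\Pi Pu\|_2^2\le\|\Pi u\|_2^2=\operatorname{rank}(\Pi)/n$. So $r_2(\delta)\ge n(1/\Delta-\delta^2)\ge\delta^2n$.

*Windows and expanders.* For the centered cyclic window, every Fourier mode of frequency $|t|\le n/(3\Delta)$ has eigenvalue at least $\cos(\pi/3)>\sqrt2\delta$. Both remaining entries now follow from Theorem 4.2. ∎

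### C.6 Proof of Theorem 5.1

*Lower bound.* Use the packing features from C.3, with $W_Q=0$ and identity matrices elsewhere. The features are nonnegative, so $h^{(1)}=Pu$, and Lemma C.3 applies.

*Upper bound.* Take $w$ and $\mathcal N'$ from (2), and write $\kappa=\kappa(\eta)$. Let $a_{ij}\le e^{2\alpha\beta^2}P_{ij}$ be the attention scores of the last layer and $v_j$ its values. The vector $z_i'=\sum_{j\in\mathcal N'(i)}a_{ij}v_j$ is within $O(\eta)$ of $z_i^{(L-1)}$. With $t=2+\log\kappa$, Jensen's inequality and (2) give
$$\mathbb E\max_i\langle g,z_i'\rangle\le\Big(e^{2\alpha\beta^2}\sum_jw_j\,\mathbb E|\langle g,v_j\rangle|^t\Big)^{1/t}=O(\sqrt{\log2\kappa}).$$
By Sudakov's inequality, the $z_i'$ have an $\eta$-net of size $(2\kappa)^{O(1/\eta^2)}$. The feed-forward map is $\beta^2$-Lipschitz, so every $h_i^{(L)}$ is within $O(\eta)$ of a subspace of that dimension. Let $U$ be an orthonormal basis of the subspace. Apply Theorem 3.3 with $W_O=U^\top$ and accuracy $\eta$, a small multiple of $\varepsilon$, and bound $r_\infty(\eta)$ by Theorem 4.1.

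*The exponent.* Take $k$ hubs that attend only to themselves. For each set $T$ of $s$ hubs, with $s$ even, add a node attending to $T$. Every packing has size at most $k$.

Give hub $t$ the coordinate function $\omega_t\in L_2(\{\pm1\}^k)$ as its feature, and give the other nodes zero. The same network as in the lower bound outputs $\frac1s\mathrm{ReLU}(\sum_{t\in T}\omega_t)$ at node $T$. The coefficient of this function on the character $\prod_{t\in T}\omega_t$ is $2^{1-s}/s$ times the $s$-th finite difference of $a\mapsto(a-s/2)_+$ at zero. The second difference is the indicator of $a=s/2-1$, so the coefficient has modulus
$$\frac{2^{1-s}}s\binom{s-2}{s/2-1}=\Theta(s^{-3/2}).$$
This is at least $2\varepsilon$ for some even $s=\Theta(\varepsilon^{-2/3})$. Characters are orthonormal, so Lemma C.3 gives $d^*\ge\varepsilon^2\binom ks$. Let $k\to\infty$. ∎

### C.7 Proof of Theorem 5.2

The first lemma finds a family that survives averaging but has no heavy direction.

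**Lemma C.4.** *Let $r=r_p(\delta)\ge2$. There are a distribution $\nu$ on the nodes, equal to $\pi$ if $p=2$, and a family $u$ in the unit ball with*
$$\sum_i\nu_i|\bar u_i|^2\ge\frac{\delta^2}2,\qquad\sum_j(\nu P)_j\,u_ju_j^\top\preceq\frac2rI .$$

*Proof.* Take $u$ for which no projection of rank below $r$ has error at most $\delta$, and let $r'=\lfloor(r-1)/2\rfloor$. We claim that some admissible $\nu$ has $\sum_i\nu_i|(I-\Pi)\bar u_i|^2\ge\delta^2/2$ for every $\Pi$ of rank at most $r'$. For $p=2$ this is immediate.

Suppose the claim fails for $p=\infty$. The minimax theorem gives $0\preceq Q\preceq I$ with $\operatorname{tr}Q\le r'$ and $\bar u_i^\top(I-Q)\bar u_i\le\delta^2/2$ for all $i$. The projection $\Pi$ onto the eigenvectors of $Q$ with eigenvalue at least $1/2$ has rank at most $2r'<r$ and satisfies $I-\Pi\preceq2(I-Q)$. This contradicts the choice of $u$.

Now project out of $u$ the top $r'$ eigenvectors of $\sum_j(\nu P)_ju_ju_j^\top$. The remaining eigenvalues are at most $1/(r'+1)\le2/r$. ∎

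Define $\mathrm{cmp}(A,B)=|A+B|-|A-B|$.

**Lemma C.5.** *The function $\mathrm{cmp}$ is odd in $B$ and 2-Lipschitz in each argument. If $|A|,|B|\le M$, then $|\mathrm{cmp}(A,B)|\ge|\langle A,B\rangle|/M$. On bounded sets it is a uniform limit of bias-free ReLU layers whose operator norms are bounded by an absolute constant.*

*Proof.* The first claims are clear. The inequality follows from $\mathrm{cmp}(A,B)(|A+B|+|A-B|)=4\langle A,B\rangle$. For the last claim, use $|v|=\sqrt{2\pi}\,\mathbb E\,\mathrm{ReLU}\langle g,v\rangle$. Take $N$ Gaussian rows scaled by $N^{-1/2}$, with outgoing weights $\sqrt{2\pi/N}$. By the law of large numbers, the layer converges uniformly on bounded sets, and the norm of its first matrix tends to one. ∎

By homogeneity, we can normalize the matrices of a ReLU network with $W_Q=0$ to have norm one. This only divides the output by the product of the norms.

*Proof of the theorem.* We may assume $r=r_p(\delta)\ge C\delta^{-6}$ for a large $C$, since otherwise the bound is trivial. Take $\nu,u$ from Lemma C.4, and put
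$$v_j=\sin\langle g,u_j\rangle\,u_j,\qquad x_j=(u_j,v_j)/\sqrt2,\qquad Y_i=\mathrm{cmp}(\bar u_i,\bar v_i).$$
Gaussian integration by parts and Jensen's inequality give
$$\mathbb E\big[\langle\bar u_i,\bar v_i\rangle\langle g,\bar u_i\rangle\big]=\sum_jP_{ij}e^{-|u_j|^2/2}\langle\bar u_i,u_j\rangle^2\ge e^{-1/2}|\bar u_i|^4 .$$
By Cauchy–Schwarz and Lemma C.5, $\mathbb EY_i^2\ge|\bar u_i|^6/e$. Hence $\mathbb E\sum_i\nu_iY_i^2\ge\delta^6/(8e)$.

The mean $\sum_i\nu_iY_i$ is odd in $g$, and it is $2\sqrt{2/r}$-Lipschitz by Lemma C.4. Its second moment is therefore at most $8/r$. So for some $g$, the standard deviation of $Y$ under $\nu$ is at least $\delta^3/5$. Fix this $g$. By Lemma C.5, some one-layer network with $\alpha=\beta=1$ has predictions with standard deviation at least $2c\delta^3$.

The narrow network outputs $\hat y_i=\psi(\sum_j\hat a_{ij}\hat W_Vx_j)$, where $\psi$ is $K^3$-Lipschitz and $\hat a_{ij}\le e^{2K^2}P_{ij}$. We have $\sum_j(\nu P)_jx_jx_j^\top\preceq\frac2rI$ and $\|\hat W_V\|_F^2\le K^2d$. Therefore
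$$\sum_i\nu_i(\hat y_i-\psi(0))^2\le K^6e^{4K^2}\sum_j(\nu P)_j|\hat W_Vx_j|^2\le2K^8e^{4K^2}\,\frac dr .$$
The $L_2(\nu)$ norm is at most $\|\cdot\|_p$. So error at most $c\delta^3$ forces the left side to be at least $c^2\delta^6$. ∎

### C.8 Proof of Theorem 5.3

In this proof $o(1)$ refers to $r\to\infty$ with $\delta,K,L$ fixed. Constants are absolute in Steps 1–3, and may depend on $\delta,K,L$ afterwards. Let $d=\lfloor r^{1/4}\rfloor$, and let $k\in[r^{1/3},2r^{1/3})$ be a power of two. Let $H$ be an orthogonal $k\times k$ matrix with entries $\pm k^{-1/2}$.

**Step 1: the features.** Let $u^0$ come from Lemma C.4, and put $u_j=u_j^0\otimes u_j^0$ and $w=P^2u$. Then
$$\langle u_j,u_l\rangle\ge0,\qquad\sum_j\pi_ju_ju_j^\top\preceq\tfrac2rI,\qquad\|w\|_2\ge\delta^4/4 . \tag{3}$$
The second property follows from $\langle T,u_j\rangle^2\le|Tu_j^0|^2$ for every matrix $T$. For the third, Jensen's inequality gives $|\bar u_i|\ge|(Pu^0)_i|^2$, and self-adjointness gives $\|w\|_2\ge\sum_i\pi_i\langle u_i,w_i\rangle=\|\bar u\|_2^2$.

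Draw an independent standard Gaussian vector $g$ and standard Gaussian matrices $G_1,G_2,G_3$ with $k$ rows. Let $s_j$ be the projection of $G_3u_j$ onto the ball of radius $2\sqrt k$, and set
$$f_j=\sin\langle g,u_j\rangle,\quad\xi_j=\sin(G_1u_j),\quad\zeta_j=\sin(G_2u_j),\quad b_j=f_j\,\xi_j\circ H(\zeta_j\circ s_j).$$
The features $x_j=(\mathbf 1,\xi_j,\zeta_j,s_j,b_j)/(4\sqrt k)\in\mathbb R^{5k}$ lie in the unit ball. The target is
$$Y_i=\mathrm{cmp}(\bar A_i,\bar B_i),\qquad A_j=\frac{\bar\xi_j\circ\bar b_j}{\sqrt k},\qquad B_j=\frac{H(\bar\zeta_j\circ\bar s_j)}{\sqrt k}.$$
Note that $|A_j|,|B_j|\le2$.

**Step 2: the target is large.** Draw $i\sim\pi$, independent uniform $j,j'\in\mathcal N(i)$, and a uniform $l\in\mathcal N(j)$. Put $\varphi_i=\sin\langle g,w_i\rangle$. By Lemma C.5, $2\,\mathbb E\|Y\|_2\ge\mathbb E[\varphi_i\langle A_j,B_{j'}\rangle]$. Expand $\bar b_j$, and use independence and the orthogonality of $H$. The right side becomes the average over $i,j,j',l$ of
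$$\mathbb E[\varphi_if_l]\cdot\mathbb E[\bar\xi_{j,1}\xi_{l,1}]\cdot\mathbb E[\bar\zeta_{j',1}\zeta_{l,1}]\cdot\mathbb E\langle\bar s_{j'},s_l\rangle/k .$$
For $v,v'$ in the unit ball with $\langle v,v'\rangle\ge0$,
$$1\ge\mathbb E[\sin\langle g,v\rangle\sin\langle g,v'\rangle]=e^{-(|v|^2+|v'|^2)/2}\sinh\langle v,v'\rangle\ge\langle v,v'\rangle/e .$$
This bounds the first three factors. Since $\mathbb E|s_l-G_3u_l|^2\le\operatorname{Var}|G_3u_l|\le1$, the fourth equals $\langle\bar u_{j'},u_l\rangle+o(1)$. Write $\psi_l=\langle w_i,u_l\rangle\in[0,1]$. Jensen's inequality over $j'$ gives
$$2\,\mathbb E\|Y\|_2\ge e^{-3}\,\mathbb E_{i,j,l}\big[\psi_l^3\langle\bar u_j,u_l\rangle\big]-o(1).$$
Fix $i,j$, and let $l'$ be an independent copy of $l$. All inner products are nonnegative, so
$$\mathbb E_l\big[\psi_l^3\langle\bar u_j,u_l\rangle\big]\ge\mathbb E_{l,l'}\big[\psi_l^3\psi_{l'}^3\langle u_{l'},u_l\rangle\big]=\big|\mathbb E_l\psi_l^3u_l\big|^2\ge(\mathbb E_l\psi_l^4)^2 .$$
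The last step tests against $w_i$. The average of this over $i,j$ is at least $(\mathbb E\psi_l)^8=\|w\|_2^{16}$. By (3), for large $r$,
$$\mathbb E\|Y\|_2\ge\gamma:=c_0\delta^{64}, \tag{4}$$
where $c_0>0$ is absolute.

**Step 3: a wide network computes the target.** For $\Lambda\ge1$, let
$$\chi(a,t)=\frac14\int_{-\Lambda}^{\Lambda}\big(|t+a-v|-|t-a-v|\big)\,dv=\frac12\int_{t-a}^{t+a}\operatorname{clip}_{[-\Lambda,\Lambda]}(v)\,dv .$$
Clipping moves $v$ by at most $v^2/\Lambda$. So $|\chi(a,t)-at|\le(|t|+1)^2/\Lambda$ for $|a|\le1$. Riemann sums with $N$ terms approximate $\chi$ uniformly. They are ReLU layers on $(a,t,1)$ with incoming weights $\pm(\pm1,1,-v)/\sqrt N$ and outgoing weights $\pm\Lambda/(2\sqrt N)$, so both matrices have norm $O(\Lambda)$.

Take $W_Q=0$ in both layers. The first layer applies this construction coordinatewise, followed by $H$ on the second output block, to approximate $(A,B)$. The second layer applies Lemma C.5.

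The coordinates of $s_j$ have bounded fourth moments. So do those of $b_j$: given $s_j$, each coordinate of $H(\zeta_j\circ s_j)$ is a sum of independent symmetric terms whose squared bounds sum to at most 4. Averaging preserves these bounds. After normalizing the matrices, we have a network with $\alpha=\beta=1$ and a scale $\rho=O(\Lambda^2)$ such that $\mathbb E\|\rho y-Y\|_2=O(1/\Lambda)$. Choose $\Lambda=O(1/\gamma)$ so that
$$\mathbb E\|\rho y-Y\|_2\le\gamma/4 . \tag{5}$$

**Step 4: any one narrow network fails.** Let $\Theta$ be the set of networks satisfying conditions 1 and 3 whose three input matrices have columns of norm at most $K$. Stack these matrices into $M\in\mathbb R^{3d\times5k}$, padding with zeros if needed. For $\theta\in\Theta$, let $\hat y_\theta$ be the output when every query, key and value is first projected onto the ball of radius $K$. At most $3L$ matrices follow $M$ in series. So by Lemma C.1, $\rho\hat y_\theta$ is a $\lambda$-Lipschitz function of the family $Mx$ in $\|\cdot\|_2$, with $\lambda=O(r^{0.03})$. Put $Z_\theta=\|Y-\rho\hat y_\theta\|_2$.

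Fix $\theta$. Let $M_s,M_b$ be the blocks of $M$ acting on $s$ and $b$, and let $\Pi$ project onto the row space of $M_s$. Replace $g$ by $-g$ and $G_3$ by $(2\Pi-I)G_3$, and mark the new quantities with primes. This preserves the joint distribution, and
$$s_j'=2\Pi s_j-s_j,\qquad M_ss_j'=M_ss_j,\qquad b_j'=b_j-2f_je_j,\quad\text{where } e_j=\xi_j\circ H(\zeta_j\circ\Pi s_j).$$
We have $\mathbb E|\Pi s_j|^2\le3d$. The coordinates of $\xi_j$ and $\zeta_j$ are independent and centered, and the entries of $H$ have modulus $k^{-1/2}$. Hence $\mathbb Ee_je_j^\top\preceq(3d/k)I$. Since $\|M_b\|_F^2\le3K^2k$, it follows that $\mathbb E|Mx_j'-Mx_j|^2=O(d/k)$. Therefore
$$\mathbb E\|\rho\hat y_\theta'-\rho\hat y_\theta\|_2=O(\lambda\sqrt{d/k})=O(r^{0.03-1/24})=o(1).$$

The same estimates show that $A_j'-A_j$ and $B_j'+B_j=2H(\bar\zeta_j\circ\Pi\bar s_j)/\sqrt k$ have mean square $O(d/k)$. As $\mathrm{cmp}$ is odd and Lipschitz, $\mathbb E\|Y'+Y\|_2=o(1)$. By (4), uniformly in $\theta$,
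$$\mathbb EZ_\theta=\tfrac12\mathbb E(Z_\theta+Z_\theta')\ge\tfrac12\mathbb E\|Y-Y'\|_2-o(1)\ge\gamma-o(1).$$

**Step 5: all narrow networks fail together.** By (3), a change of Euclidean length $t$ in $(g,G_1,G_2,G_3)$ moves the family $(\langle g,u_j\rangle,G_1u_j,G_2u_j,G_3u_j)_j$ by at most $t\sqrt{2/r}$ in $\|\cdot\|_2$. Both $x$ and $Y$ are $O(1)$-Lipschitz in this family, because $f,\xi,\zeta$ have entries in $[-1,1]$ and $|s_j|,|b_j|\le2\sqrt k$. Since $\|M\|_{\rm op}=O(\sqrt k)$, each $Z_\theta$ is an $O(\lambda\sqrt{k/r})$-Lipschitz function of the Gaussians.

A network in $\Theta$ has $O(dk)$ parameters. For features in the unit ball, the parameters and the Lipschitz constant of $\theta\mapsto\hat y_\theta$ are bounded by a polynomial in $r$. So a fixed net of log-size $O(dk\log r)$ approximates every $\hat y_\theta$ to within $1/r$. Gaussian concentration gives
$$\mathbb E\inf_{\theta\in\Theta}Z_\theta\ge\gamma-o(1)-O\Big(\lambda k\sqrt{\tfrac{d\log r}{r}}\Big)=\gamma-o(1),$$
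since the last error term is $O(r^{0.03-1/24}\sqrt{\log r})$. Together with (5), some draw satisfies $\rho\|y-\hat y_\theta\|_2\ge2\gamma/3$ for every $\theta\in\Theta$.

**Step 6: removing the bound on the columns.** Since $n\ge r$, the $5k$ nodes of smallest degree have total mass at most $5k/r$. Overwrite their features with the standard basis of $\mathbb R^{5k}$. This moves $x$ by $O(\sqrt{k/r})$ in $\|\cdot\|_2$. It therefore moves $\rho y$ and every $\rho\hat y_\theta$ by $O(\lambda k/\sqrt r)=o(1)$.

Now let a network satisfy conditions 1–3 on the new features. Condition 2 bounds the columns of its input matrices by $K$, so it belongs to $\Theta$. Condition 2 also makes the projections in Step 4 inactive. Its error is thus at least $\gamma/(2\rho)$. As $\rho=O(\gamma^{-2})$ with an absolute constant, this is at least $c\delta^{192}$. ∎
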